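\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathfrak{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Toep}{Toep}

\begin{document}
\title{Linear Quadratic Synchronization of Multi-Agent Systems: An Internal Model Criterion for Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when every agent can obtain its optimal linear quadratic synchronizing input from a neighborhood whose radius does not depend on the network. The agents are dynamically decoupled discrete-time systems drawn from a finite set of stabilizable and detectable types. The graph is undirected with bounded weighted degree, and the horizon is infinite. For single-output agents, and more generally for agents whose undamped modes are replicated equally in all output channels, a necessary and sufficient condition is found: types that share an eigenvalue on the unit circle must have Jordan blocks of the same size there. Under this condition, and also for identical agents with arbitrary outputs, the off-diagonal blocks of the optimal gain are dominated by the entries of the fractional Laplacian $\Lap^{1/(2\nu)}$, where $\nu\ge1$ is the size of the largest Jordan block on the unit circle. An algorithm built from single-agent tracking problems then gives every agent its optimal input, with an error of $\varepsilon$ times the largest initial state, in $O(\varepsilon^{-2\nu})$ rounds. No algorithm has a better worst-case order. If the condition fails, the worst-case error stays above a positive constant for every number of rounds, already on binary trees. No spectral gap, graph growth condition or open-loop stability is assumed.
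\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Synchronization; Heterogeneous Systems; Spatial Decay; Internal Model Principle.
\end{IEEEkeywords}

\section{Introduction}
Synchronization of multi-agent systems underlies formation control, clock alignment and many other cooperative tasks. Its feasibility for linear agents is well understood: heterogeneous agents can agree on a nontrivial output only if, together with their controllers, they contain a common internal model \cite{Wieland}. When transient errors and control energy also matter, it is natural to minimize a quadratic cost. The minimizing feedback, however, generally uses the state of every agent. For continuous-time single integrators, for example, its gain is the square root of the graph Laplacian \cite{CaoRen}.

One response is to prescribe a distributed structure and accept suboptimality \cite{Borrelli,Jiao1,Jiao2}. Another is to compute the optimum by distributed optimization. Wang, Duan, Wang and Chen \cite{Wang} used the alternating direction method of multipliers to split a finite-horizon synchronization problem into a network step and single-agent tracking problems. This separates the topology from the dynamics and admits heterogeneous and unstable agents. The approach has since been carried over to constrained predictive control \cite{Bai}. These algorithms converge on each fixed network. It remains to be decided whether the separation is also quantitative, that is, whether each agent can learn its own optimal input in a number of rounds that depends on the agent models alone.

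This is a question about the spatial decay of the optimal gain. Decay has been proved for spatially invariant systems \cite{Bamieh}, for algebras of spatially decaying operators \cite{MoteeSun}, and for systems on finite graphs \cite{Shin,Zhang,Zhou}. These results allow coupled dynamics, but they need detectability with a margin that is uniform in the network. To sum the influence of all distant agents, \cite{Shin,Zhou} also assume subexponential growth of the graph. Synchronization lies outside this theory. Its cost does not see a synchronized motion, and on a large graph it barely sees a slowly varying one.

This paper treats synchronization without either hypothesis, for a finite set of stabilizable and detectable agent types and all undirected graphs of bounded weighted degree. The heterogeneous results require that undamped modes be replicated equally in all output channels, which is automatic for single-output agents. The types are called \emph{matched} if any two that share an eigenvalue on the unit circle have Jordan blocks of the same size there. Let $\nu\ge1$ be the largest size of a Jordan block on the unit circle. There are three contributions.
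\begin{enumerate}
\item For matched types, and for identical agents with arbitrary outputs, the optimal gain satisfies $\|K_{ij}\|\le c\,|(\Lap^{1/(2\nu)})_{ij}|$ for $i\neq j$, with $c$ independent of the network. The square root of \cite{CaoRen} thus survives as an entrywise bound for heterogeneous, higher-order and unstable agents. The main step is a decay estimate for arbitrary products of the noncommuting tracking operators of the agents.
\item In the same cases, a parameter-free and possibly asynchronous algorithm gives every agent its optimal input to accuracy $\varepsilon$, relative to the largest initial state, in $O(\varepsilon^{-2\nu})$ rounds. This order is optimal, even among nonlinear algorithms that know the whole graph and all the models.
\item Matching is necessary. If it fails, arbitrarily remote agents can have an influence of order one on an optimal input. Single and double integrators, for instance, each have a local optimal law, but a mixture of the two does not.
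\end{enumerate}

Section~\ref{s:problem} states the problem. Section~\ref{s:central} expands the centralized gain over walks and gives its decay. Section~\ref{s:distributed} contains the algorithm and the lower bounds. Examples and conclusions follow in Sections~\ref{s:examples} and~\ref{s:conclusions}, and the two longer proofs are in the appendices.

The following notation is used. The space $\ell^2$ consists of square-summable vector sequences indexed by $k\ge0$, complexified when needed. The symbol $\|\cdot\|$ denotes Euclidean, $\ell^2$ and induced norms, and $\|x\|_\infty=\max_i\|x_i\|$ for a vector with one block per agent. The right shift on $\ell^2$ is $S$, and $D_\zeta=I-\zeta S$. The block Toeplitz operator with symbol $\varphi$ is $\Toep(\varphi)$, so that $S=\Toep(z)$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the set of types.

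\section{Preliminaries and Problem Formulation}\label{s:problem}
Let $\F$ be a finite set of types. A type $a$ is a real triple $(A_a,B_a,C_a)$ with $p$ outputs. The state and input dimensions may depend on $a$. The following assumption is in force throughout.

\begin{assumption}\label{a:basic}
Each $(A_a,B_a)$ is stabilizable, each $(A_a,C_a)$ is detectable, and some $A_a$ has an eigenvalue on the unit circle.
\end{assumption}

For $|\zeta|=1$, let $\nu_a(\zeta)$ be the size of the largest Jordan block of $A_a$ at $\zeta$, or zero if $\zeta$ is not an eigenvalue. Put
\[
\nu=\max_{a,\zeta}\nu_a(\zeta),\qquad \delta=\frac1{2\nu},\qquad \pi_a(z)=\prod_{|\zeta|=1}(1-\zeta z)^{\nu_a(\zeta)}.
\]
The set $\F$ is \emph{matched} if $\nu_a(\zeta)=\nu_b(\zeta)$ whenever both numbers are positive. Matched types may have different undamped frequencies, and their other eigenvalues are unrestricted. The next assumption is used only where stated.

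\begin{assumption}\label{a:copy}
Whenever $\nu_a(\zeta)>0$, the matrix $A_a$ has exactly $p$ Jordan blocks at $\zeta$, all of size $\nu_a(\zeta)$.
\end{assumption}

This is the $p$-copy structure of regulator theory \cite{Francis}. For $p=1$ it follows from detectability.

A \emph{network} consists of $N$ agents with types in $\F$,
\begin{equation}\label{e:agents}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),
\end{equation}
and an undirected graph with edge weights $W_{ij}=W_{ji}\ge0$ such that $\sum_{j\ne i}W_{ij}\le1$. With $W_{ii}=1-\sum_{j\neq i}W_{ij}$, the matrix $W$ is stochastic and $\Lap=I-W$ is the Laplacian. The hop distance is $d(i,j)$. When a network is considered, symbols without an index denote stacked vectors or block diagonal operators, and $W$ acts on the agent index.

Identify $u_i$ with $(u_i(0),u_i(1),\dots)$ and $y_i$ with $(y_i(1),y_i(2),\dots)$. The cost is
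\begin{equation}\label{e:cost}
J=\sum_{i<j}W_{ij}\|y_i-y_j\|^2+\sum_i\|u_i\|^2=\|u\|^2+\|y\|^2-\ip{Wy}{y}.
\end{equation}
A motion is \emph{admissible} if $u,y\in\ell^2$. Let $J^\star(x)$ be the infimum of $J$ over admissible motions from $x(0)=x$, and define the symmetric matrix $\Pi$ by
\[
x^T\Pi x=J^\star(x)+\sum_{i<j}W_{ij}\|C_ix_i-C_jx_j\|^2 .
\]
The \emph{optimal law} is
\begin{equation}\label{e:gain}
u(k)=-Kx(k),\qquad K=(I+B^T\Pi B)^{-1}B^T\Pi A.
\end{equation}
This is the usual zero-endpoint problem, and $\Pi$ is the maximal solution of its Riccati equation \cite{Lancaster}. The motion generated by (\ref{e:gain}) need not tend to zero. Its cost is finite by the Bellman equation, so the outputs of neighbors synchronize.

\begin{problem}\label{p:main}
For $\kappa\ge1$, let
\[
\tau(\kappa)=\sup\big\{\|(Kx)_i\|:\ \|x\|_\infty\le1,\ x_j=0\text{ whenever }d(i,j)\le\kappa\big\},
\]
where the supremum also runs over all networks and all agents $i$. Decide whether $\tau(\kappa)\to0$, find the rate, and attain it by a distributed algorithm.
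\end{problem}

After $\kappa$ rounds of communication between neighbors, agent $i$ cannot distinguish the states $x$ and $-x$ in this definition. Hence every $\kappa$-round algorithm for the optimal input has worst-case error at least $\tau(\kappa)$, whatever it knows about the graph and the models.

\begin{remark}
Positive definite input weights, a common output weight and any other fixed bound on the weighted degree can be absorbed into $B_a$ and $C_a$. The cost in \cite{Wang} measures the distance to a constant synchronization state $z$ over a finite horizon. If $z$ may vary in time and is optimized, then $\sum_i\|y_i-z\|^2$ becomes the first term of (\ref{e:cost}) with $W_{ij}=1/N$. Thus (\ref{e:cost}) is an infinite-horizon counterpart of that cost on a general graph. It is the cost studied for identical agents in \cite{CaoRen,Jiao1}.
\end{remark}

\section{The Centralized Solution and Its Spatial Decay}\label{s:central}
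As in \cite{Wang}, the building block is the tracking problem of one agent. Fix a type and drop its index. The initial state enters only through $\xi=Ax(0)$, and an arbitrary $\xi$ is allowed by setting $x(1)=\xi+Bu(0)$. Let $P$ be the stabilizing Riccati solution for $(A,B)$ with weights $C^TC$ and $I$. Put
\[
\Omega=I+B^TPB,\qquad F=\Omega^{-1}B^TP,\qquad \Lambda=I-BF,
\]
so that $\Lambda A$ is Schur stable and $\Lambda B=B\Omega^{-1}$. Define
\[
(f\xi)(k)=C(\Lambda A)^k\Lambda\xi,\qquad h=fB\Omega^{1/2},\qquad T=HH^*,
\]
where $H$ is causal convolution with $h$ on $\ell^2$. Let $\hat H$ be the symbol of $H$, and put $\hat T=\hat H\hat H^*$ and $G(z)=C(I-zA)^{-1}B$.

\begin{lemma}\label{l:agent}
(a) The admissible motions are parametrized by $w\in\ell^2$ through
\begin{equation}\label{e:param}
y=f\xi+Hw,\qquad u(0)=-F\xi+\Omega^{-1/2}w(0),\qquad \|u\|^2+\|y\|^2=\ip{P\Lambda\xi}{\xi}+\|w\|^2 .
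\end{equation}
Moreover $0\le T\le I$, and $\hat T=I-(I+GG^*)^{-1}$ on the unit circle.

(b) For $r\in\ell^2$, the admissible motion that minimizes $\|y-r\|^2+\|u\|^2$ has $w=H^*r$ and
\begin{equation}\label{e:track}
y=f\xi+Tr,\qquad u(0)=-F\xi+B^Tf^*r .
\end{equation}

(c) If $A^k\xi$ is polynomially bounded and $g(k)=CA^k\xi$, then $f\xi=(I-T)g$.

(d) Admissible motions satisfy $\|\pi(S)y\|\lesssim\|u\|+\|\xi\|$, and every $v\in\ell^2$ satisfies
\begin{equation}\label{e:energy}
\|\pi(S)v\|^2\lesssim\ip{(I-T)v}{v}.
\end{equation}
\end{lemma}
\begin{proof}
Put $w(k)=\Omega^{1/2}(u(k)+F\xi(k))$, where $\xi(0)=\xi$ and $\xi(k)=Ax(k)$ for $k\ge1$. By detectability and the stability of $\Lambda A$, a motion is admissible exactly when $w\in\ell^2$. Completing squares gives (\ref{e:param}), and hence $\|H\|\le1$. For $\xi=0$ one has $u=Mw$, where $M$ is causal with a stable, rational, square symbol $\hat M$. The identities $\hat H=G\hat M$ and $\hat M^*\hat M+\hat H^*\hat H=I$ give $\hat M\hat M^*=(I+G^*G)^{-1}$ away from the poles of $G$. The formula for $\hat T$ follows. Part (b) is obtained by minimizing over $w$.

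Polarization of (\ref{e:param}) gives $w=M^*u+H^*y$ for all $\xi$ and $w$. All kernels decay exponentially, so this identity persists for polynomially bounded $w$. For the motion with $u=0$ it reads $w=H^*g$, which proves (c).

Let $\mu(z)$ be the reversed minimal polynomial of $A$. Then $\mu(z)(I-zA)^{-1}$ is a polynomial, and the generating functions satisfy $\mu\hat y=C\mu(I-zA)^{-1}(\xi+B\hat u)$. Since $|\mu|\asymp|\pi|$ on the unit circle, Parseval's identity gives the first claim of (d). The second follows because $\ip{(I-T)v}{v}$ is the minimum of $\|y-v\|^2+\|u\|^2$ for $\xi=0$.
\end{proof}

Return to the network and put $\xi=Ax$. For $0<\theta<1$, consider
\[
J_\theta=\theta J+(1-\theta)(\|u\|^2+\|y\|^2)=\ip{P\Lambda\xi}{\xi}+\|w\|^2-\theta\ip{Wy}{y}.
\]
This functional is strongly convex in $w$, and its minimizer satisfies $w=\theta H^*Wy$. Therefore
\begin{equation}\label{e:fixed}
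y=f\xi+\theta TWy .
\end{equation}
Solving (\ref{e:fixed}) by a Neumann series gives the optimal gain and value for $J_\theta$:
\begin{equation}\label{e:series}
K_\theta=FA-\sum_{t\ge1}\theta^tB^T\Phi_tA,\qquad
J_\theta^\star=\ip{P\Lambda\xi}{\xi}-\sum_{t\ge1}\theta^t\ip{\Phi_t\xi}{\xi},
\end{equation}
where $\Phi_t=f^*W(TW)^{t-1}f$. The blocks of $\Phi_t$ are sums over walks,
\begin{equation}\label{e:walks}
(\Phi_t)_{ij}=\sum_{i_1,\dots,i_{t-1}}W_{ii_1}W_{i_1i_2}\cdots W_{i_{t-1}j}\;f_i^*T_{i_1}\cdots T_{i_{t-1}}f_j .
\end{equation}
One has $J_\theta\ge\theta J$, and $J_\theta\to J$ on each admissible motion. Hence $J_\theta^\star\to J^\star$ as $\theta\uparrow1$. By dynamic programming, $K_\theta$ is obtained from $J_\theta^\star$ as in (\ref{e:gain}), so $K_\theta\to K$.

In (\ref{e:walks}), the graph supplies only the probability of a walk, and the dynamics supply only the operator product along it. The next theorem bounds all such products at once.

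\begin{theorem}\label{t:decay}
Suppose that either (I) $\F$ consists of one type, or (II) Assumption~\ref{a:copy} holds and $\F$ is matched. Then, for all $t\ge0$ and all types $a,b,a_1,\dots,a_t$,
\begin{equation}\label{e:product}
\|f_b^*T_{a_t}\cdots T_{a_1}f_a\|\lesssim(1+t)^{-1-\delta}.
\end{equation}
Consequently, on every network,
\begin{equation}\label{e:domination}
\|K_{ij}\|\lesssim|(\Lap^{\delta})_{ij}|\quad(i\ne j),\qquad
\sum_j\|K_{ij}\|\lesssim1,\qquad
\sum_{j:\,d(i,j)>\kappa}\|K_{ij}\|\lesssim\kappa^{-\delta}.
\end{equation}
\end{theorem}
\begin{proof}
Estimate (\ref{e:product}) is proved in Appendix~\ref{app:decay}. With (\ref{e:walks}), it gives
\begin{equation}\label{e:Phi}
\|(\Phi_t)_{ij}\|\lesssim t^{-1-\delta}(W^t)_{ij},
\end{equation}
so (\ref{e:series}) remains valid at $\theta=1$. The binomial series reads $\Lap^\delta=I-\sum_{t\ge1}c_tW^t$ with $c_t\asymp t^{-1-\delta}$, which proves the first bound. The other two hold because $W^t$ is stochastic and $(W^t)_{ij}=0$ for $t<d(i,j)$.
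\end{proof}

\begin{remark}
Expansions such as (\ref{e:walks}) are known as walk-sums in Gaussian inference \cite{Malioutov}, where their absolute convergence is a hypothesis. If no type had an undamped mode, (\ref{e:energy}) would give $\|T_a\|<1$ and exponential decay. An undamped mode makes $\|T_a\|=1$, and the operators $T_a$ in general neither commute nor have nonnegative entries. The second bound in (\ref{e:domination}) shows that, in cases (I) and (II), the optimal law never asks one agent for an input larger than a fixed multiple of the largest current state.
\end{remark}

\section{Distributed Synchronization Control}\label{s:distributed}
Equation (\ref{e:fixed}) with $\theta=1$ suggests that each agent should repeatedly track the average of the outputs planned in its neighborhood. Iterations of this kind are familiar from network aggregative games \cite{Parise}. What Theorem~\ref{t:decay} adds is an error bound for each individual agent that is uniform over all networks.

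\begin{algorithm}[htb]
\caption{Distributed Computation of the Optimal Input}\label{alg}
\begin{algorithmic}[1]
\State Each agent $i$ sets $\xi_i=A_ix_i$ and sends the plan $y_i=f_i\xi_i$, of depth $0$, to its neighbors.
\Repeat{ (at each agent $i$, in any order and with any delays)}
\State Form $r_i=\sum_jW_{ij}y_j$ from the available plans, including the agent's own.
\State Set $y_i=f_i\xi_i+T_ir_i$ and $\tilde u_i=-F_i\xi_i+B_i^Tf_i^*r_i$.
\State Set the depth of $y_i$ to one plus the least depth used in $r_i$, and send $y_i$ to the neighbors.
\Until{the depth is at least $q$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:algorithm}
In cases (I) and (II) of Theorem~\ref{t:decay}, for every network and every $q\ge1$, Algorithm~\ref{alg} satisfies
\[
\|\tilde u+Kx\|_\infty\lesssim q^{-\delta}\|x\|_\infty .
\]
With synchronous updates it takes $q$ rounds, and the motions planned in the last round satisfy
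\[
J-J^\star(x)\lesssim q^{-\delta}\sum_i\|x_i\|^2 .
\]
\end{theorem}
\begin{proof}
By induction over the updates, $r_i$ is a sum of terms
\[
W_{ii_1}\cdots W_{i_{t-1}i_t}\,T_{i_1}\cdots T_{i_{t-1}}f_{i_t}\xi_{i_t}
\]
over a set of walks from $i$ of length $t\ge1$, each counted once. At depth at least $q$, this set contains all walks of length at most $q$. By (\ref{e:product}), the omitted walks contribute at most a constant times $\sum_{t>q}t^{-1-\delta}\|x\|_\infty$ to the input. This proves the first claim.

For synchronous updates, put $Y=H^*WH$ and $b=H^*Wf\xi$. The plan of round $q$ has $w=\sum_{t<q}Y^tb$, and
\[
J=\ip{P\Lambda\xi}{\xi}-\ip{\Phi_1\xi}{\xi}+\ip{(I-Y)w}{w}-2\ip{b}{w}.
\]
The last two terms add up to $-\sum_{t<2q}\ip{Y^tb}{b}$, and $\ip{Y^tb}{b}=\ip{\Phi_{t+2}\xi}{\xi}$. By (\ref{e:series}), $J-J^\star=\sum_{t>2q+1}\ip{\Phi_t\xi}{\xi}$. Finally, (\ref{e:Phi}) and $\|W\|\le1$ give $\|\Phi_t\|\lesssim t^{-1-\delta}$.
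\end{proof}

The following theorem, proved in Appendix~\ref{app:lower}, shows that neither the rate nor the matching condition can be improved.

\begin{theorem}\label{t:lower}
(a) For every $\F$ satisfying Assumption~\ref{a:basic}, one has $\tau(\kappa)\gtrsim\kappa^{-\delta}$.

(b) If Assumption~\ref{a:copy} also holds and $\F$ is not matched, then $\inf_\kappa\tau(\kappa)>0$.

Both statements remain true when the networks are restricted to binary trees with all edge weights $1/3$.
\end{theorem}

Together, the three theorems answer Problem~\ref{p:main}.

\begin{corollary}\label{c:main}
Under Assumptions~\ref{a:basic} and~\ref{a:copy}, $\tau(\kappa)\to0$ if and only if $\F$ is matched. In that case, and for any single type satisfying Assumption~\ref{a:basic}, one has $\tau(\kappa)\asymp\kappa^{-1/(2\nu)}$. The least number of rounds that guarantees error $\varepsilon\|x\|_\infty$ at every agent of every network is then $\Theta(\varepsilon^{-2\nu})$ as $\varepsilon\to0$.
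\end{corollary}

\begin{remark}
In cases (I) and (II), the total contribution collected along any one walk is at most a constant times $\|x\|_\infty$. Averaging over $O(\varepsilon^{-2})$ independent random walks of length $O(\varepsilon^{-2\nu})$ therefore gives an agent its optimal input with root-mean-square error $\varepsilon\|x\|_\infty$. The number of agents it must consult is thus bounded too, even on a complete graph.
\end{remark}

\begin{remark}
Only rounds are counted above. Each plan has a rational generating function and hence a finite description, but this description grows with the depth. Also, Theorem~\ref{t:algorithm} concerns the computed input and the planned motion. It does not assert that the approximate gain, applied forever with a fixed $q$, is stabilizing.
\end{remark}

\section{Examples}\label{s:examples}
\subsection{Homogeneous Systems}
For $A=B=C=1$, the Riccati equation gives $K=\frac12\big((\Lap^2+4\Lap)^{1/2}-\Lap\big)$, in agreement with $\delta=1/2$. Next consider the five models compared in \cite{Wang}. They have $B=[0,1]^T$ and
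\[
A^{(1)}=\begin{bmatrix}0.2&1\\0&0.2\end{bmatrix},\quad
A^{(2)}=\begin{bmatrix}0.2&1\\0&1\end{bmatrix},\quad
A^{(3)}=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
A^{(4)}=\begin{bmatrix}1.2&1\\0&1\end{bmatrix},\quad
A^{(5)}=\begin{bmatrix}2&1\\0&1\end{bmatrix}.
\]
For state synchronization of identical agents, with $C=I$, case (I) applies to models 2--5. Models 2, 4 and 5 need $\Theta(\varepsilon^{-2})$ rounds, and the double integrator needs $\Theta(\varepsilon^{-4})$. Exponential instability affects only the constants.

\subsection{Heterogeneous Systems}
Take $C=[1,0]$. Models 1, 2, 4 and 5 form a matched set with $\nu=1$. However they are placed on a graph, $O(\varepsilon^{-2})$ rounds suffice. Once model 3 is added, no number of rounds guarantees a small error on all networks.

The mechanism is easiest to see for single and double integrators. On a binary tree of depth $R$, place single integrators with zero state within distance $\kappa$ of the root. Place double integrators with zero position and unit velocity everywhere else. For the single integrator, $T=(I+D_1^*D_1)^{-1}$ fixes the ramp $(1,2,3,\dots)$. Steps 2 and 3 of Appendix~\ref{app:unmatched}, in which the sequence $\phi$ is now zero, give
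\[
\lim_{R\to\infty}u_{\rm root}(0)=1\qquad\text{for every }\kappa .
\]
The root should start at once with the velocity of the remote agents, although everything within $\kappa$ hops of it is at rest.

\section{Conclusions}\label{s:conclusions}
For finitely many stabilizable and detectable types with a $p$-copy structure, in particular for single-output types, optimal linear quadratic synchronization is local uniformly over undirected graphs of bounded weighted degree exactly when shared undamped modes have equal orders. In that case, and for identical agents with arbitrary outputs, the gain is dominated by a fractional Laplacian, and repeated single-agent tracking has the optimal order of round complexity. Heterogeneous multi-output agents without the $p$-copy structure are not covered, and the corresponding criterion for them remains open.

\appendices
\section{Proof of the Product Estimate in Theorem~\ref{t:decay}}\label{app:decay}
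Put $\alpha=(1+\delta)/2\in(1/2,3/4]$. Let $\Tc$ be the class of operators $\Toep(\varphi)+E$, where the \emph{symbol} $\varphi$ is a rational matrix function without poles on the unit circle and $\|E_{kl}\|=O(e^{-c(k+l)})$ for some $c>0$.

\begin{lemma}\label{l:calculus}
The class $\Tc$ is closed under sums, products and adjoints, and the symbol respects these operations. Suppose that $Y\in\Tc$ has symbol $\overline{q_1}\,\vartheta\,q_2$, where $q_1,q_2$ are scalar polynomials with all zeros on the unit circle and $\vartheta$ has no poles there. Then $Y=q_1(S)^*\Theta\,q_2(S)$ for some $\Theta\in\Tc$.
\end{lemma}
\begin{proof}
The difference $\Toep(\varphi\psi)-\Toep(\varphi)\Toep(\psi)$ is a product of two Hankel matrices \cite{Bottcher}, whose entries decay exponentially. This gives the first claim. For the second, $\Toep(\overline{q_1}\vartheta q_2)=q_1(S)^*\Toep(\vartheta)q_2(S)$ holds exactly. The triangular matrices $q_i(S)^{-1}$ have polynomially bounded entries, so the entries of $(q_1(S)^{-1})^*Eq_2(S)^{-1}$ still decay exponentially.
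\end{proof}

In particular, $T_a\in\Tc$ with symbol $\hat T_a$. On the circle, $\overline{1-\zeta z}=-(\zeta z)^{-1}(1-\zeta z)$, so a zero of a symbol can be factored out on either side. Below, $\Theta$ denotes varying members of $\Tc$.

\subsection{Identical Agents}
The first bound of the next lemma proves case (I). The argument is the convexity proof of Klein's trace inequality.

\begin{lemma}\label{l:trace}
If $\F$ consists of one type, then $\|f^*T^tf\|\lesssim(1+t)^{-1-\delta}$ and $\tr(B^Tf^*T^tfB)\gtrsim(1+t)^{-1-\delta}$.
\end{lemma}
\begin{proof}
By stabilizability and detectability, $G$ has a pole of order $\nu_a(\zeta)$ at each $\bar\zeta$ on the circle. The largest eigenvalue of $\hat T$ is $1-(1+\|G\|^2)^{-1}$. Hence
\[
I_j:=\frac1{2\pi}\int_0^{2\pi}\tr\hat T(e^{\mathrm i\omega})^j\,d\omega\asymp j^{-\delta},\qquad j\ge1 .
\]
For $m\ge1$, put $T_0=S^mTS^{*m}$ and $E=[h,Sh,\dots,S^{m-1}h]$. Since $H$ commutes with $S$, one has $T=T_0+EE^*$. For $0\le s\le1$, let $T_s=T_0+sEE^*$ and $\gamma(s)=\tr(T_s^j-T_0^j)$, which is the trace of a finite-rank operator. Then $\gamma'(s)=j\tr(E^*T_s^{j-1}E)$. The second derivative is a sum of traces of products of two positive semidefinite matrices, so $\gamma$ is convex.

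By Lemma~\ref{l:calculus}, the traces of the diagonal blocks of $T^j$ tend to $I_j$. The trace of $T^j-S^mT^jS^{*m}$ therefore telescopes to $\gamma(1)=mI_j$. Since $\gamma(0)=0$,
\[
\gamma'(0)\le mI_j\le\gamma'(1).
\]
With $m=1$, the right inequality gives the lower bound, because $h=fB\Omega^{1/2}$.

Now let $m$ be the state dimension. For $j\ge2$, the left inequality gives
\[
\sum_{l=1}^m\tr\big((S^{*l}h)^*T^{j-1}S^{*l}h\big)\lesssim j^{-1-\delta},\qquad\text{where}\quad S^{*l}h=fA(\Lambda A)^{l-1}B\Omega^{-1/2}.
\]
Thus $\ip{T^tf\xi}{f\xi}\lesssim(1+t)^{-1-\delta}\|\xi\|^2$ on the image under $A$ of the reachable subspace. For $\xi$ in the stable subspace of $A$, Lemma~\ref{l:agent}(c) gives $f\xi=(I-T)g$ with $g\in\ell^2$, and $\|T^t(I-T)^2\|\lesssim(1+t)^{-2}$. By stabilizability these two subspaces span the state space. Since $f^*T^tf\ge0$, the upper bound follows.
\end{proof}

\subsection{A Perturbation Lemma}
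For heterogeneous agents, the products will be compared with simpler reference products. The next lemma transfers decay across a perturbation that need not be small. It is a causal relative of Jaffard's theorem on inverses of matrices with polynomial off-diagonal decay \cite{Jaffard}.

\begin{lemma}\label{l:perturb}
Let a Hilbert space carry a second norm $\nn{v}\lesssim\|v\|$, and put $\nn{g}_*=\sup\{|\ip{g}{v}|:\nn{v}\le1\}$. Let $\mathsf T_a$ and $\mathsf R_a$, $a\in\F$, be bounded self-adjoint operators with $0\le\mathsf T_a\le I$. Suppose that
\begin{enumerate}
\item[(i)] $\nn{v}^2\lesssim\ip{(I-\mathsf T_a)v}{v}$;
\item[(ii)] $|\ip{(\mathsf T_a-\mathsf R_a)v}{v'}|\lesssim\nn{v}\,\nn{v'}$;
\item[(iii)] $\nn{\mathsf R_{a_t}\cdots\mathsf R_{a_1}v}\lesssim(1+t)^{-\alpha}\|v\|$ for all sequences of types.
\end{enumerate}
Then $\|\mathsf T_{a_t}\cdots\mathsf T_{a_1}g\|\lesssim(1+t)^{-\alpha}\nn{g}_*$ for all sequences of types.
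\end{lemma}
\begin{proof}
Write $\mathsf T_t,\mathsf R_t$ for the operators of step $t\ge0$. Put $V_t=\mathsf T_t-\mathsf R_t$ and $U_{t,s}=\mathsf R_{t-1}\cdots\mathsf R_s$, with $U_{s,s}=I$. One has $\|g\|\lesssim\nn{g}_*$ and $\nn{V_tv}_*\lesssim\nn{v}$. Taking adjoints in (iii), and then splitting a product in the middle, gives
\begin{equation}\label{e:reference}
\|U_{t,s}g\|\lesssim(1+t-s)^{-\alpha}\nn{g}_*,\qquad \nn{U_{t,s}g}\lesssim(1+t-s)^{-2\alpha}\nn{g}_* .
\end{equation}

First consider a forced recursion $d_{t+1}=\mathsf T_td_t+g_t$ with $d_0=0$, and let $e_t=\ip{(I-\mathsf T_t)d_t}{d_t}$. Since $0\le\mathsf T_t\le I$, one has $\|\mathsf T_td_t\|^2\le\|d_t\|^2-e_t$, and (i) gives $\nn{\mathsf T_td_t}^2\lesssim e_t$. Expanding the square yields $\|d_{t+1}\|^2\le\|d_t\|^2-e_t/2+c\nn{g_t}_*^2$. Summing and using (i) again,
\begin{equation}\label{e:stable}
\sum_{t\le n}\nn{d_t}^2\lesssim\sum_{t\le n}\nn{g_t}_*^2 .
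\end{equation}

Now let $\nn{g}_*=1$, $v_0=g$ and $v_{t+1}=\mathsf T_tv_t$. Variation of constants gives
\begin{equation}\label{e:duhamel}
v_t=U_{t,0}g+\sum_{s<t}U_{t,s+1}V_sv_s .
\end{equation}
With $\omega_t=(1+t)^\alpha$, write $\omega_tv_t=b_t+d_t$, where
\[
b_t=\omega_tU_{t,0}g+\sum_{s<t}(\omega_t-\omega_s)U_{t,s+1}V_sv_s,\qquad
d_t=\sum_{s<t}U_{t,s+1}V_s(\omega_sv_s).
\]
Then $d_{t+1}=\mathsf R_td_t+V_t(b_t+d_t)=\mathsf T_td_t+V_tb_t$, so (\ref{e:stable}) applies with $g_t=V_tb_t$. Since $\omega_t-\omega_s\le(t-s)^\alpha$, estimate (\ref{e:reference}) gives
\[
\nn{b_t}\lesssim(1+t)^{-\alpha}+\sum_{s<t}(t-s)^{-\alpha}\nn{v_s}.
\]
The sequence $t^{-\alpha}$ is square summable. By (\ref{e:stable}) and Minkowski's inequality, the finite number $Q_n=(\sum_{t\le n}\omega_t^2\nn{v_t}^2)^{1/2}$ therefore satisfies, for every $m\ge1$,
\[
Q_n\lesssim1+\sum_{s\le n}\nn{v_s}\lesssim m+m^{1/2-\alpha}Q_n .
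\]
Here $\nn{v_s}\lesssim\|g\|\lesssim1$ was used for $s<m$, and the Cauchy--Schwarz inequality for $s\ge m$. A large fixed $m$ gives $Q_n\lesssim1$ for all $n$. Finally, (\ref{e:duhamel}), (\ref{e:reference}) and the Cauchy--Schwarz inequality give
\[
\|v_t\|\lesssim(1+t)^{-\alpha}+Q_t\Big(\sum_{s<t}(t-s)^{-2\alpha}(1+s)^{-2\alpha}\Big)^{1/2}\lesssim(1+t)^{-\alpha}.\qedhere
\]
\end{proof}

\subsection{Matched Types}
Let $\|v\|_\sharp$ be the $\ell^2$ norm of the sequence $(1+k)^{\nu+2}v(k)$.

\begin{lemma}\label{l:matched}
If Assumption~\ref{a:copy} holds and $\F$ is matched, then $\|T_{a_t}\cdots T_{a_1}v\|\lesssim(1+t)^{-\alpha}\|v\|_\sharp$ for all sequences of types.
\end{lemma}

The columns of $f_a$ and $f_b$ decay exponentially, and $2\alpha=1+\delta$. Case (II) of (\ref{e:product}) thus follows by splitting the product in the middle and applying the lemma to each half.

\begin{proof}
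\emph{Step 1: The symbol near an undamped frequency.} Let $n=\nu_a(\zeta)>0$, and let $E_\zeta$ be the spectral projection of $A_a$ at $\zeta$. The value of $(1-\zeta z)^nG_a(z)$ at $\bar\zeta$ is a nonzero multiple of $C_a(A_a-\zeta I)^{n-1}E_\zeta B_a$. By Assumption~\ref{a:copy}, the matrix $(A_a-\zeta I)^{n-1}E_\zeta$ has rank $p$, and its column and row spaces are the right and left eigenspaces. By detectability and stabilizability, the whole product has rank $p$. Lemma~\ref{l:agent}(a) now gives a matrix $\Gamma_{a,\zeta}>0$ with
\begin{equation}\label{e:symbol}
I-\hat T_a(z)=|1-\zeta z|^{2n}\big(\Gamma_{a,\zeta}+O(|1-\zeta z|)\big)\qquad(z\to\bar\zeta,\ |z|=1).
\end{equation}
At points of the circle that are not poles of $G_a$, one has $\|\hat T_a\|<1$.

\emph{Step 2: Separating the frequencies.} Let $Z$ be the set of eigenvalues on the unit circle of all types. Put $q_\zeta(z)=\prod_{\zeta'\in Z\setminus\{\zeta\}}(1-\zeta'z)^{\nu+1}$. The sum $\sum_\zeta|q_\zeta|^2$ is positive on the circle. By the Fej\'er--Riesz theorem it equals $|q_0|^2$, where the polynomial $q_0$ has no zeros in the closed disc. The functions $\chi_\zeta=q_\zeta/q_0$ satisfy $\sum_\zeta|\chi_\zeta|^2=1$. Each $\chi_\zeta$ vanishes to order $\nu+1$ at $\bar\zeta'$ for $\zeta'\ne\zeta$. Hence $1-|\chi_\zeta|^2=O(|1-\zeta z|^{2\nu+2})$. If $Z$ has more than one point, then $|\chi_\zeta|<1$ except at $\bar\zeta$.

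The map $\Jc v=(\chi_\zeta(S)v)_{\zeta\in Z}$ is an isometry from $\ell^2$ into $\bigoplus_{\zeta\in Z}\ell^2$. Put $\mathsf T_a=\Jc T_a\Jc^*$. Then $0\le\mathsf T_a\le I$ and $\mathsf T_a\Jc=\Jc T_a$.

\emph{Step 3: The second norm.} Fix $\zeta\in Z$. Let $n$ be the common positive value of $\nu_a(\zeta)$, which exists because $\F$ is matched. Write $D=D_\zeta$ and $\Delta=D^{*n}D^n$. For $0<\lambda\le4^n$, call $v$ a \emph{$\lambda$-atom} if it lies in the spectral subspace of $\Delta$ for $[0,\lambda]$. Every vector is a $4^n$-atom. For a $\lambda$-atom $v$ and $w=D^nv$,
\begin{equation}\label{e:atom}
\|w\|\le\lambda^{1/2}\|v\|,\qquad\|D^*w\|\lesssim\lambda^{1/2+\delta}\|v\|,\qquad\|Dw\|\lesssim\lambda^{\alpha}\|v\| .
\end{equation}
The first bound is immediate. For the second, recall that $\|Yw\|^2\le4\|w\|\|Y^2w\|$ whenever $Y$ generates a contraction semigroup \cite{Kallman}. This applies to $Y=-D^*$, and iteration gives $\|D^*w\|\lesssim\|w\|^{1-1/n}\|D^{*n}w\|^{1/n}$. Now use $\|D^{*n}w\|\le\lambda\|v\|$ and $1/(2n)\ge\delta$. The third bound follows from the first two and the identity
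\begin{equation}\label{e:DD}
D^*D=D+D^* .
\end{equation}

For a number $\rho\in(0,1]$ to be fixed in Step 4, define a norm of real interpolation type \cite{Bergh} by
\[
\nn{v}_\zeta=\inf\Big\{\sum_j\min(1,\lambda_j/\rho)^\alpha\|v_j\|:\ v=\sum_jv_j\text{ is a finite sum of $\lambda_j$-atoms }v_j\Big\}.
\]
With constants independent of $\rho$,
\begin{equation}\label{e:norm}
\nn{v}_\zeta\le\|v\|,\qquad \|D^{n+1}v\|\lesssim\nn{v}_\zeta,\qquad \nn{v}_\zeta\lesssim\rho^{-1/2}\|D^nv\| .
\end{equation}
The second bound follows from (\ref{e:atom}) and $\lambda^\alpha\lesssim\min(1,\lambda/\rho)^\alpha$. For the third, cut the spectrum of $\Delta$ at $\rho,\rho/2,\dots,2^{-m}\rho$. The part above $\rho$ costs at most $\rho^{-1/2}\|D^nv\|$. The part in $(2^{-j-1}\rho,2^{-j}\rho]$ costs at most $2^{-j\alpha}(2^{-j-1}\rho)^{-1/2}\|D^nv\|$, which is summable in $j$. The lowest part costs at most $2^{-m\alpha}\|v\|$, which tends to zero.

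On the direct sum, put $\nn{v}=\sum_\zeta\nn{v_\zeta}_\zeta$. To bound a sesquilinear form by $\nn{v}_\zeta\nn{v'}_{\zeta'}$, it suffices to bound it by $(\lambda\lambda')^\alpha\|v\|\|v'\|$ on atoms.

\emph{Step 4: The reference operators and condition (ii).} The operator $\mathsf R_a$ will be block diagonal. For $\zeta\ne\zeta'$, the $(\zeta,\zeta')$ block of $\mathsf T_a$ has symbol $\chi_\zeta\hat T_a\overline{\chi_{\zeta'}}$. By Lemma~\ref{l:calculus}, it equals $D_\zeta^{*(\nu+1)}\Theta D_{\zeta'}^{\nu+1}$, so it obeys (ii) by (\ref{e:norm}). Let $Y$ be the diagonal block at $\zeta$, with symbol $\varphi=|\chi_\zeta|^2\hat T_a$. The corresponding block $\bar Y$ of $\mathsf R_a$ is chosen in one of two ways.

\emph{First kind: $\nu_a(\zeta)=n$.} Put $\Gamma=\Gamma_{a,\zeta}$ and $\bar Y=(I+\Gamma\Delta)^{-1}$. Constant matrices commute with $D$ and $D^*$. Hence $\bar Y$ maps $\lambda$-atoms to $\lambda$-atoms and is a contraction in both norms. One has
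\[
Y-\bar Y=(Y-I+\Gamma\Delta)-\Delta\Gamma^2\bar Y\Delta .
\]
The last term has size $O(\lambda\lambda')$ on unit atoms. By (\ref{e:symbol}), the symbol of the bracket vanishes to order $2n+1$ at $\bar\zeta$. Removing its leading term and applying Lemma~\ref{l:calculus} gives a constant matrix $\beta$ with
\[
Y-I+\Gamma\Delta=\beta D^{*(n+1)}D^n+D^{*(n+1)}\Theta D^{n+1}.
\]
The second summand obeys (ii) by (\ref{e:norm}). On unit atoms $v,v'$, the first gives $\ip{\beta D^*w}{w'}$, where $w=D^nv$ and $w'=D^nv'$. If $\lambda\le\lambda'$, then (\ref{e:atom}) bounds this by a constant times $\lambda^{1/2+\delta}\lambda'^{1/2}\le(\lambda\lambda')^\alpha$. If $\lambda>\lambda'$, use (\ref{e:DD}) to write it as $\ip{\beta Dw}{Dw'}-\ip{\beta w}{D^*w'}$. Then (\ref{e:atom}) gives the same bound.

\emph{Second kind: $\nu_a(\zeta)=0$.} By Steps 1 and 2, $\gamma:=\max_{|z|=1}\|\varphi(z)\|<1$. Put $\bar Y=\Toep(\varphi)$, so that $\|\bar Y\|\le\gamma$. The difference $Y-\bar Y$ has symbol zero. It therefore equals $D^{*(n+1)}\Theta D^{n+1}$ and obeys (ii).

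Lemma~\ref{l:calculus} also gives $D^n(\bar Y-\varphi(\bar\zeta))=\Theta D^{n+1}$. For a $\lambda$-atom $v$ with $\lambda\le\rho$, estimates (\ref{e:norm}) and (\ref{e:atom}) then yield
\[
\nn{\bar Yv}_\zeta\le\gamma(\lambda/\rho)^\alpha\|v\|+c\rho^{-1/2}\lambda^\alpha\|v\|=(\gamma+c\rho^{\delta/2})(\lambda/\rho)^\alpha\|v\|,
\]
with $c$ independent of $\rho$. For $\lambda>\rho$, simply $\nn{\bar Yv}_\zeta\le\gamma\|v\|$. There are finitely many pairs $(a,\zeta)$. Hence $\rho$ can be fixed so that every block of the second kind contracts both norms by a common factor $\gamma_0<1$.

\emph{Step 5: Condition (iii).} Work in one component $\zeta$. On the spectral subspace of $\Delta$ for $(\lambda/2,\lambda]$, a product $U$ of $s$ blocks of the first kind has norm at most $(1+c\lambda)^{-s}$. Summing over dyadic $\lambda$ gives
\[
\nn{Uv}_\zeta\lesssim\sum_\lambda\lambda^\alpha(1+c\lambda)^{-s}\|v\|\lesssim(1+s)^{-\alpha}\|v\| .
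\]
Consider a product of $t$ blocks, $m$ of them of the second kind. It contains a run of $s\ge0$ consecutive blocks of the first kind with $1+s\ge(1+t)/(1+m)$. Estimate the factors applied before this run in $\|\cdot\|$, and those applied after it in $\nn{\cdot}_\zeta$. The result is a constant times $\gamma_0^m(1+m)^\alpha(1+t)^{-\alpha}\|v\|$, which proves (iii).

\emph{Step 6: Condition (i) and conclusion.} For $v$ in the direct sum, put $g=\Jc^*v$. By (\ref{e:energy}),
\[
\ip{(I-\mathsf T_a)v}{v}=\|v-\Jc g\|^2+\ip{(I-T_a)g}{g}\gtrsim\|v-\Jc g\|^2+\|\pi_a(S)g\|^2 .
\]
On the circle, $|1-\zeta z|^n|\chi_\zeta|\lesssim|\pi_a|$. The right side therefore dominates $\|D_\zeta^nv_\zeta\|^2$ for each $\zeta$, and (\ref{e:norm}) gives (i).

Lemma~\ref{l:perturb} now applies, and it remains to show $\nn{\Jc v}_*\lesssim\|v\|_\sharp$ for $v\in\ell^2$. Inverting the triangular matrix $D^{n+1}$ gives
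\[
\|v'(k)\|\lesssim(1+k)^{\nu+1/2}\|D^{n+1}v'\|\lesssim(1+k)^{\nu+1/2}\nn{v'}_\zeta .
\]
Hence $|\ip{\chi_\zeta(S)v}{v'}|\lesssim\|\chi_\zeta(S)v\|_\sharp\nn{v'}_\zeta\lesssim\|v\|_\sharp\nn{v'}_\zeta$, because the coefficients of $\chi_\zeta$ decay exponentially.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}
Both parts use the complete binary tree of depth $R$ with root $0$ and edge weights $1/3$. The level of a node is its distance from the root. Let $i_0=0,i_1,i_2,\dots$ be the Markov chain with transition matrix $W$. Until it reaches a leaf, its level increases by one with probability $2/3$. Otherwise the level decreases by one, or stays at zero at the root.

\subsection{The Rate}
Give every agent a type at which the maximum $\nu$ is attained, and drop its index. Write the $l$th column of $B$ as $B_l=A\bar x_l+\xi_l$, with $\xi_l$ in the generalized kernel of $A$. By Lemma~\ref{l:agent}(c), $f\xi_l=(I-T)g_l$ with $g_l\in\ell^2$. Lemma~\ref{l:trace} gives
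\[
|\ip{T^tf\xi_l}{fB_l}|\le\|T^{t/2}(I-T)g_l\|\,\|T^{t/2}fB_l\|\lesssim t^{-1-\alpha}.
\]
Since $\alpha>\delta$, the lower bound of that lemma shows that, for all large $t$,
\[
s_t:=\sum_l\ip{T^{t-1}fA\bar x_l}{fB_l}\gtrsim t^{-1-\delta}.
\]
Let $x^{(l)}$ equal $\bar x_l$ on the levels above $\kappa$ and zero elsewhere. By (\ref{e:series}) at $\theta=1$, the $l$th components of the vectors $-(Kx^{(l)})_0$ add up to
\[
\sum_{t>\kappa}s_t\,\mathbb P\{d(0,i_t)>\kappa\}.
\]
Take $R>12\kappa$. For $6\kappa\le t\le12\kappa$, the level of $i_t$ has mean at least $2\kappa$ and is at most $12\kappa$, so the probability is at least $1/12$. Hence $\tau(\kappa)\gtrsim\kappa^{-\delta}$ for large $\kappa$. Since $\tau$ is nonincreasing, this proves (a).

\subsection{Unmatched Types}\label{app:unmatched}
Choose $a,b,\zeta$ with $1\le n:=\nu_a(\zeta)<\nu_b(\zeta)$. Complex initial states may be used, since they split into real and imaginary parts. Lemma~\ref{l:matched} applies to each of the sets $\{a\}$ and $\{b\}$. Thus, for $T=T_a$ and for $T=T_b$,
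\begin{equation}\label{e:single}
\|T^tv\|\lesssim(1+t)^{-\alpha}\|v\|_\sharp,\qquad|\ip{T^tv}{v'}|\lesssim(1+t)^{-1-\delta}\|v\|_\sharp\|v'\|_\sharp .
\end{equation}

\emph{Step 1: A free output of $b$ that $a$ does not forget.} Let $g(k)=(k+1)^n\zeta^k(1,0,\dots,0)^T$. By detectability, the map $\xi\mapsto(C_bA_b^k\xi)_k$ is injective on the generalized eigenspace of $A_b$ at $\zeta$. Its values are $\zeta^k$ times vector polynomials of degree less than $\nu_b(\zeta)$. By Assumption~\ref{a:copy}, the two spaces have the same dimension. Hence $g$ is such a value, and Lemma~\ref{l:agent}(c) gives a state $\bar x$ with
\[
f_bA_b\bar x=(I-T_b)g .
\]
By (\ref{e:symbol}) and Lemma~\ref{l:calculus}, $I-T_a=\Theta D_\zeta^{n+1}$. The sequence $D_\zeta^{n+1}g$ has finite support, so $\phi=(I-T_a)g$ decays exponentially. Put $\psi_t=\sum_{s<t}T_a^s\phi$. By (\ref{e:single}), $T_a^tg=g-\psi_t$ converges entrywise to a sequence $g_\infty$.

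This limit is not zero. Indeed, by (\ref{e:energy}),
\[
\|\pi_a(S)\psi_t\|^2\lesssim\ip{(I-T_a^t)\phi}{\psi_t}\le\sum_{s\ge0}\ip{T_a^s\phi}{\phi}<\infty,
\]
so $\pi_a(S)(g-g_\infty)\in\ell^2$ by Fatou's lemma. On the other hand, $\pi_a(S)g$ equals $\zeta^k$ times a fixed nonzero vector for large $k$. Fix a coordinate vector $e\in\ell^2$ with $\ip{g_\infty}{e}\ne0$.

\emph{Step 2: A representation of the root output.} Let $R>\kappa$. Give the levels $0,\dots,\kappa$ type $a$ and state zero. Give the other levels type $b$ and state $\bar x$. Put $v_0=e$ and $v_{t+1}=T_{i_t}v_t$, and let $\sigma$ be the first time at which the chain is at a leaf. Iterating (\ref{e:fixed}) up to time $\sigma$ shows that the minimizer $y^\theta$ of $J_\theta$ satisfies
\begin{equation}\label{e:stopped}
\ip{y_0^\theta}{e}=\mathbb E\Big[\sum_{t<\sigma,\ i_t\text{ of type }b}\theta^t\ip{(I-T_b)g}{v_t}+\theta^\sigma\ip{y^\theta_{i_\sigma}}{v_\sigma}\Big].
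\end{equation}
Let $\sigma_1>\kappa$ be the first time at level $\kappa+1$. Since $\ip{(I-T_{i_t})g}{v_t}=\ip{g}{v_t}-\ip{g}{v_{t+1}}$, the sum in (\ref{e:stopped}) at $\theta=1$ telescopes to
\begin{equation}\label{e:telescope}
\ip{T_a^{\sigma_1}g}{e}-\ip{g}{v_\sigma}-\sum_{\sigma_1\le t<\sigma,\ i_t\text{ of type }a}\ip{\phi}{v_t}.
\end{equation}

Up to time $\sigma$, the chain can be realized on the infinite binary tree, simultaneously for all $R$. There it ever moves $m$ levels toward the root with probability at most $2^{-m}$, and it visits each level at most three times on average. The last sum in (\ref{e:telescope}) thus has at most three terms on average. Each is at most $\|\phi\|\|T_a^{\sigma_1}e\|\lesssim\kappa^{-\alpha}$.

\emph{Step 3: The terminal terms vanish as $R\to\infty$.} By (\ref{e:symbol}) and Lemma~\ref{l:calculus}, $I-T_b=\pi_b(S)^*\Theta\pi_b(S)$. This operator is injective by (\ref{e:energy}). The spectral theorem and (\ref{e:single}) give, for $y\in\ell^2$,
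\begin{equation}\label{e:terminal}
|\ip{y}{T_b^sv}|\le\ip{(I-T_b)y}{y}^{1/2}\Big(\sum_{t\ge2s}\ip{T_b^tv}{v}\Big)^{1/2}\lesssim(1+s)^{-\delta/2}\|\pi_b(S)y\|\,\|v\|_\sharp .
\end{equation}
The choice $w=0$ shows that $J_\theta^\star\lesssim N$. The leaves make up at least half of the agents, and by symmetry they all have the same optimal input. That input therefore has bounded norm, and Lemma~\ref{l:agent}(d) gives $\|\pi_b(S)y^\theta_{i_\sigma}\|\lesssim1$, uniformly in $R$ and $\theta$.

The sequences $\lambda^kg(k)$, $0<\lambda<1$, satisfy the same bound. Their generating functions have bounded numerators and denominator $(1-\lambda\zeta z)^{n+1}$, where $n+1\le\nu_b(\zeta)$ and $|1-\zeta z|\le2|1-\lambda\zeta z|$ on the circle. Letting $\lambda\uparrow1$ in (\ref{e:terminal}) gives $|\ip{g}{T_b^sv}|\lesssim(1+s)^{-\delta/2}\|v\|_\sharp$ for exponentially decaying $v$.

Next, $\|v_t\|_\sharp\lesssim(1+t)^{\nu+2}$. To see this for $t\ge1$, conjugate $T_a$ and $T_b$ by the weight $(1+k/t)^{\nu+2}$. Their entries decay exponentially away from the diagonal, so the conjugation changes each by $O(1/t)$ in norm. A product of $t$ conjugated factors is therefore bounded, and $1+k\le t(1+k/t)$.

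Let $\sigma_2$ be the time from which the chain on the infinite tree stays above level $\kappa$. It has finite moments of all orders, because the level has positive drift. All steps from time $\min(\sigma,\sigma_2)$ to time $\sigma$ use $T_b$, and $\sigma\ge R$. Consequently,
\[
|\ip{y^\theta_{i_\sigma}}{v_\sigma}|+|\ip{g}{v_\sigma}|\lesssim\big(1+\max(R-\sigma_2,0)\big)^{-\delta/2}(1+\sigma_2)^{\nu+2}.
\]
For fixed $\kappa$, the expectation of the right side tends to zero as $R\to\infty$, by dominated convergence.

Let $y_0$ be the output of the root under the optimal law. In (\ref{e:stopped}), first let $\theta\uparrow1$, using $K_\theta\to K$ and $\mathbb E\sigma<\infty$. Then let $R\to\infty$. With (\ref{e:telescope}), this gives
\[
\limsup_{R\to\infty}\big|\ip{y_0}{e}-\mathbb E\ip{T_a^{\sigma_1}g}{e}\big|\lesssim\|\phi\|\,\kappa^{-\alpha}.
\]
Since $\sigma_1>\kappa$, the expectation tends to $\ip{g_\infty}{e}\ne0$ as $\kappa\to\infty$. Thus, for every large $\kappa$, there is a tree on which the root output at one fixed time $k_0$ exceeds a fixed positive constant in norm, although the initial state is uniformly bounded and vanishes within $\kappa$ hops of the root.

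\emph{Step 4: From the output to the gain.} For a block matrix $Y$, define $\tau_\kappa(Y)$ as in Problem~\ref{p:main}, with $Y$ in place of $K$ and the network fixed. Let $\|Y\|_\infty$ be the norm induced by $\|\cdot\|_\infty$. Splitting $Y_2x$ into its parts inside and outside the $\kappa$-neighborhood of an agent gives
\[
\tau_{\kappa+\kappa'}(Y_1Y_2)\le\|Y_1\|_\infty\,\tau_{\kappa'}(Y_2)+\tau_\kappa(Y_1)\,\|Y_2\|_\infty .
\]
Suppose that $\tau_\kappa(K)\to0$ uniformly over the trees. The Euclidean norm of $K$ is uniformly bounded because $\|\Pi\|\lesssim1$, and neighborhoods of fixed radius have bounded size. Hence $\|K\|_\infty$ is uniformly bounded. The last inequality then gives $\tau_\kappa((A-BK)^{k_0})\to0$ uniformly, which contradicts Step 3. Since $\tau$ is nonincreasing, (b) follows. \hfill$\square$

\end{document}
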